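\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{\large\bf Minimax deep learning for interval-censored case-cohort data\\ with rare events and small subcohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-cohort sampling is meant for rare events and small subcohorts. The known convergence rates for deep transformation models with interval-censored case-cohort data nevertheless treat the event rate and the sampling fractions as constants. We determine the minimax rates, up to constant factors, uniformly in these quantities. Suppose that a cohort of size $n$ has an event rate of order $\rho$, that covariates are measured on a fraction $q$ of the cases and a fraction $p_s$ of the non-cases, and that a fixed share of the subjects is examined at least twice. Under proportional hazards, proportional odds and every other logarithmic transformation, the optimal rate for the covariate effect is that of nonparametric regression with
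\[
n\min\{q\rho,\;p_s+q\rho^3\}
\]
observations. The term $q\rho^3$ comes from the timing of events among the cases and remains when there is no subcohort. We construct a neural network estimator that attains this rate, with no logarithmic factor and no contribution from the unknown baseline hazard. Inverse probability weighted likelihood can be polynomially slower, even when it has only two candidates to choose from. We also find the minimax rate for estimating the covariate effect and the baseline jointly, which involves a second effective sample size.
\end{abstract}

\section{Introduction}

In many follow-up studies the status of a subject is checked only at visits, so the failure time is interval-censored. When the event is rare and the covariates are expensive, the case-cohort design of \citet{prentice} measures them only on the cases and on a random subcohort. \citet{zhou} analysed such data under the Cox model with a linear predictor, using a sieve likelihood with inverse probability weights.

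Neural networks allow the linear predictor to be replaced by an unknown function. Building on the regression theory of \citet{sh}, \citet{zhong} obtained nearly optimal rates for the deep partially linear Cox model under right censoring. More recently, \citet{ghosal} studied inference in the deep Cox model, and \citet{wu} derived rates for current status data. The work closest to ours is that of \citet{xl}, who treat transformation models for interval-censored case-cohort data. Their Theorem~2 gives the rate $\gamma_n\log^2n$ for a weighted likelihood estimator of the covariate effect, where $\gamma_n$ is the regression rate for a composite H\"older class. For the effect and the baseline together it gives $n^{-r\nu/2}+\gamma_n\log^2n$, where $r$ is the smoothness of the baseline and $n^\nu$ bounds the degree of its polynomial sieve. A related analysis of case-control data is due to \citet{shi}.

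The theorem of \citet{xl} holds the event rate and the sampling fractions fixed, and its proof needs bounded weights. It therefore cannot say how large the subcohort should be, or what can be achieved when it is very small. For finite-dimensional regression parameters these questions have a long history. \citet{nan} computed information bounds for the Cox model under two-phase sampling, and \citet{wang} studied the undersampling of controls in logistic regression with rare events. \citet{kl} and \citet{hu} considered lifetimes whose covariates are recorded only upon failure, and showed the value of supplementing such truncated data. \citet{chatterjee} allowed some selection probabilities to be zero. To our knowledge, the dependence of the nonparametric minimax rate on the case-cohort design has not been determined.

In this paper we determine it. Let $N_0$ be the expected size of the subcohort and $N_1$ the order of the expected number of sampled cases. The covariate effect has the minimax rate $\gamma_{N_g}$, where
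\[
N_g=\min\{N_1,\;N_0+p_v\kappa^2N_1\}.
\]
Here $p_v$ is the order of the share of subjects with at least two visits, and $\kappa$ is a curvature of the link. For the usual models, $\kappa$ is of the order of the event rate. Joint estimation with the baseline adds the term $N_\Lambda^{-r/(2r+1)}$, where $N_\Lambda$ is the smaller of the number of events in the cohort and the size of the Phase~II sample. The upper and lower bounds agree up to constants that do not depend on the design. For a fixed design they become $\gamma_n$ and $\gamma_n+n^{-r/(2r+1)}$.

The main difficulty is the term $p_v\kappa^2N_1$. The covariates affect the timing of a case only at order $\kappa$, whereas the baseline affects it at order one. An error in the baseline is thus magnified by $1/\kappa$. We remove this error by comparing cases whose visit times nearly coincide. The comparisons can leave one direction unidentified, and we recover that direction from the cohort counts.

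The construction adapts several known ideas. These are calibration of weights \citep{deville,tan}, pairwise differencing \citep{honore}, orthogonal scores \citep{neyman}, undersmoothing with sample splitting \citep{newey}, and estimation by comparing the elements of a net \citep{birge,bbs}. The logarithmic factors disappear because we search a family of networks of minimal entropy. This is a classical device and not a new approximation result; see \citet{bb} for model selection over composite functions and \citet{nagler} for logarithm-free regression rates with full ReLU classes on H\"older balls. \citet{ma} observed that the baseline estimator can limit the rate obtained for a covariate effect under interval censoring. For additive regression, \citet{vdg} showed how such interference can be avoided.

Section~\ref{sec:model} sets up the model and the estimator, and Section~\ref{sec:theory} states the risk bounds. Section~\ref{sec:app} applies them to logarithmic transformations and to the choice of the subcohort. Section~\ref{sec:end} discusses limitations. The regularity conditions and the proofs are collected in the Appendix.

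\section{Model, Data and Estimation}\label{sec:model}

The cohort consists of $n$ independent copies of $(T,Z,U)$. Here $T$ is the failure time, $Z\in[0,1]^p$ is the covariate, and $U=(K,U_1,\dots,U_K)$ is a schedule of visits in an interval $[c,u]\subset(0,\infty)$. The schedule may depend on $Z$ and is independent of $T$ given $Z$. With $U_0=0$ and $U_{K+1}=\infty$, let $J$ be the index for which $U_{J-1}<T\le U_J$. Put
\[
V=U_K,\qquad \Delta=\one\{T\le V\},\qquad Y=\one\{T\le U_1\}.
\]
A case is a subject with $\Delta=1$. Phase~I records $(U,J)$ for everyone. As in the Appendix of \citet{xl}, the whole schedule is recorded, so that $V$ is also known for the cases.

In Phase~II, each subject enters the subcohort with probability $p_s\in[0,1]$, and each remaining case is selected with probability $p_c$. The selection indicator $\varphi$ thus has conditional mean $p_s$ for a non-case and $q=p_s+(1-p_s)p_c$ for a case. We assume $q>0$ and observe $O=(U,J,\varphi,\varphi Z)$. The model is
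\begin{equation}\label{model}
\Pr(T\le t\mid Z)=F\{\Lambda_0(t)e^{g_0(Z)}\},\qquad F=1-e^{-G},\qquad \Lambda_0=\rho e^{\lambda_0}\ \text{ on }[c,u],
\end{equation}
where $G$ is a known transformation and $\int g_0(z)\,dz=0$. The unknown functions $g_0$ and $\lambda_0$ are bounded by a constant $D$, and $\lambda_0$ lies in the class $\cM$ of increasing functions given in Condition (C4). The number $\rho\in(0,1]$ is the order of magnitude of the event rate. It is convenient to write
\[
\psi(x)=\log\{F(\rho e^x)/\rho\},\qquad \mu(\delta,x)=e^{\psi(x-\delta)-\psi(x)},\qquad \delta_\lambda(U)=\lambda(V)-\lambda(U_1).
\]
With $x_0(V,Z)=\lambda_0(V)+g_0(Z)$ and $\delta_0=\delta_{\lambda_0}$, model \eqref{model} gives
\begin{equation}\label{probs}
\Pr(\Delta=1\mid U,Z)=\rho e^{\psi(x_0)},\qquad \Pr(Y=1\mid U,Z,\varphi\Delta=1)=\mu(\delta_0,x_0).
\end{equation}
We use the weights $W=\varphi\Delta/(q\rho)$ and, when $p_s>0$, $w=\varphi\Delta/q+\varphi(1-\Delta)/p_s$.

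Let $\kappa\in[0,1]$ be the order of $|\psi''|$, as in Condition (C6), and let $p_v\in[0,1/2]$ be a lower bound for $\Pr(K\ge2)$. Define
\[
N_0=np_s,\qquad N_1=nq\rho,\qquad N_2=p_v\kappa^2N_1,
\]
and the effective sample sizes
\begin{equation}\label{sizes}
N_g=1\vee\min\{N_1,N_0+N_2\},\qquad N_\Lambda=1\vee\min\{n\rho,N_0+N_1\}.
\end{equation}
The numbers $\rho,\kappa,p_v$ and the constants in the conditions describe the parameter space, and the estimator may use them.

The sieve for $g_0$ is a countable family $\cG$ of functions with complexities $Q(g)\ge1$, such that
\begin{equation}\label{sieve}
\int g=0\ \text{ and }\ \|g\|_\infty\le D\ \text{ for all }g\in\cG,\qquad \sum_{g\in\cG}e^{-Q(g)}\le1 .
\end{equation}
In Theorem~\ref{th2} it consists of sparse deep ReLU networks. For the baseline, $\cM_\varepsilon\subset\cM$ denotes an $\varepsilon$-net of $\cM$ in the supremum norm with the fewest elements. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Lebesgue $L^2$ and $L^1$ norms. The tuning constants $\tau_0,\tau_1,\tau_2$ below are fixed in the proof and depend only on the constants in the conditions.

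\paragraph{Regimes and folds.}
We are in \emph{Regime I} if $\min(N_0,N_1)\ge N_2$, and in \emph{Regime II} otherwise. In Regime~I every subject is eligible and $n'=n/32$. In Regime~II only subjects with $K\ge2$ are eligible and $n'=np_v/32$. Put
\[
M=n'q\rho,\qquad
N=\begin{cases}\min(M,n'p_s)&\text{in Regime I},\\ M\kappa^2&\text{in Regime II},\end{cases}
\qquad \cG_n=\{g\in\cG:Q(g)\le N\}.
\]
The set $\cG_n$ is finite by \eqref{sieve}. From the eligible subjects among the first $\lfloor n/2\rfloor$, take four consecutive folds whose sizes are independent Poisson variables with mean $n'$. Set $\hat g=0$ if there are too few subjects, if $\cG_n$ is empty, or if $N<2e^{D_1}$, where $D_1$ is the constant in Condition (C5). Otherwise divide $[c,u]$ into $m=\lfloor(Me^{-D_1}/2)^{1/2}\rfloor$ bins of equal length and proceed as follows.

\paragraph{Calibration.}
For $g\in\cG_n$ and a bin $I$, let $\hat b_g(I)$ be the smallest minimizer over $b\in[-4D,4D]$ of
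\[
\Big|\sum_{i\in\text{fold }1}\one\{V_i\in I\}\big\{1-W_ie^{-\psi(b+g(Z_i))}\big\}\Big|.
\]
This asks the sampled cases, weighted by the inverse of their fitted probability of being a sampled case, to reproduce the number of subjects in the bin. Put $\hat x_g(v,z)=\hat b_g(I)+g(z)$ for $v\in I$.

\paragraph{Comparison of two candidates.}
For $g,g'\in\cG_n$, the statistic $S(g,g')$ measures the evidence against $g$ in the direction $e=g'-g$. In Regime~I it is
\begin{equation}\label{S1}
S(g,g')=\frac1{n'}\sum_{i\in\text{fold }4}e(Z_i)\big[W_i\exp\{-\psi(\hat x_g(V_i,Z_i))\}-w_i\big].
\end{equation}

Regime~II needs a rough pilot estimator of $\delta_0$. Repeat the calibration on fold~2 to obtain $\tilde x_g$, and minimize
\begin{equation}\label{pilot}
\frac1M\sum_{i\in\text{fold }3}\varphi_i\Delta_i\big\{Y_i-\mu(\delta_\lambda(U_i),\tilde x_g(V_i,Z_i))\big\}^2+\tau_0\sqrt{Q(g)/M}
\end{equation}
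over $(g,\lambda)\in\cG_n\times\cM_{M^{-1/4}}$. Let $\tilde\delta=\delta_{\tilde\lambda}$, where $\tilde\lambda$ is the second component of the minimizer.

A \emph{cell} is a set of schedules $\{U_1\in I',\,V\in I\}$, where $I'$ and $I$ are bins. Within each cell, arrange the sampled cases of fold~4 in disjoint pairs in their order of appearance, leaving out at most one. With $x_i=\hat x_g(V_i,Z_i)$ and $\varsigma=-\operatorname{sign}(\psi'')$, define
\begin{equation}\label{S2}
R_i=\frac{Y_i/\mu(\tilde\delta(U_i),x_i)-1}{\psi'(x_i-\tilde\delta(U_i))},\qquad
S(g,g')=\frac{\varsigma}{M\kappa}\sum_{\text{pairs }(i,j)}h_e(Z_i,Z_j)(R_i-R_j).
\end{equation}
The residuals are scaled so that the error in $\tilde\delta$ cancels to first order within a pair.

To define the weight $h_e$, put $C_*=2D^2D_1^2\exp(4D_1)/\min(\eta,1)$, where $\eta$ is the smallest gap between visits allowed by Condition (C3). Let $\mathcal W$ be the set of probability densities on $[0,1]^p$ with values in $[1/C_*,C_*]$. Let $\overline e$ and $\underline e$ be the supremum and infimum of $\int\omega e$ over $\omega\in\mathcal W$. Then
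\begin{equation}\label{weight}
h_e(z,z')=\begin{cases}e(z)-e(z')&\text{if }6C_*^5\|e\|_1^2\le\|e\|^2,\\
\|e\|\,\one\{e(z)\ge\overline e,\ e(z')\le\underline e\}&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{The estimator.}
In both regimes, $\hat g$ minimizes over $\cG_n$ the criterion
\begin{equation}\label{crit}
\operatorname{Cr}(g)=\max_{g'\in\cG_n}\Big\{S(g,g')-\tau_1\|g-g'\|^2-\tau_2\frac{Q(g')}N\Big\}+\tau_2\frac{Q(g)}N .
\end{equation}
The baseline is estimated from the remaining $\lceil n/2\rceil$ subjects. If $N_1\ge\min(N_0,n\rho)$, we use the loss
\begin{equation}\label{loss1}
\mathcal L(\lambda)=\sum_{k=1}^K\Big[\lambda(U_k)-\frac{\varphi\one\{J\le k\}}{q\rho}\int_0^{\lambda(U_k)}e^{-\psi(b+\hat g(Z))}\,db\Big],
\end{equation}
and otherwise the loss
\begin{equation}\label{loss2}
\mathcal L(\lambda)=\sum_{k=1}^K\Big[w\int_0^{\lambda(U_k)}e^{\psi(b+\hat g(Z))}\,db-\frac{\one\{J\le k\}}{\rho}\lambda(U_k)\Big].
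\end{equation}
Let $\hat\lambda$ minimize the average loss over $\cM_\varepsilon$ with $\varepsilon=N_\Lambda^{-r/(2r+1)}$, where $r$ is the smoothness of $\cM$. The estimator of $\theta_0=(\Lambda_0,g_0)$ is $\hat\theta=(\rho e^{\hat\lambda},\hat g)$.

\section{Theoretical Analysis}\label{sec:theory}

We use the function classes of \citet{sh} and \citet{xl}. The H\"older norm of order $\alpha$ is the sum of the supremum norms of all partial derivatives of order less than $\alpha$ and the $(\alpha-j)$-H\"older seminorms of those of order $j=\lceil\alpha\rceil-1$. The class $\cH=\cH(L,\boldsymbol\alpha,\boldsymbol d,\tilde{\boldsymbol d},B)$ consists of the compositions $g^{(L)}\circ\dots\circ g^{(0)}$ on $[0,1]^p$, where
\[
g^{(l)}:[a_l,b_l]^{d_l}\to[a_{l+1},b_{l+1}]^{d_{l+1}},\qquad |a_l|,|b_l|\le B,\qquad d_0=p,\qquad d_{L+1}=1.
\]
Each coordinate of $g^{(l)}$ depends on at most $\tilde d_l$ variables and has H\"older norm of order $\alpha_l$ at most $B$. Put $\cH_0=\{g-\int g:g\in\cH\}$ and
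\[
\tilde\alpha_l=\alpha_l\prod_{j>l}(\alpha_j\wedge1),\qquad \sigma=\min_l\tilde\alpha_l/\tilde d_l,\qquad \gamma_x=x^{-\sigma/(2\sigma+1)}.
\]
The error in the baseline is measured relative to its size:
\[
d^2(\theta_1,\theta_2)=\|g_1-g_2\|^2+\rho^{-2}\,\E\sum_{k=1}^K\{\Lambda_1(U_k)-\Lambda_2(U_k)\}^2 .
\]
Let $\mathcal P$ be the set of laws of $(T,Z,U)$ that satisfy \eqref{model} and Conditions (C1)--(C4) with $g_0\in\cH_0$. In the following theorems, $C$ depends only on $D,D_1,\eta,c,u,r$ and, where it appears, on $\cH$. \emph{It does not depend on $n,\rho,\kappa,p_s,p_c$ or $p_v$.}

\begin{theorem}\label{th1}
Under Conditions (C1)--(C6), for every sieve satisfying \eqref{sieve},
\[
\E\|\hat g-g_0\|^2\le C\inf_{g\in\cG}\Big\{\|g-g_0\|^2+\frac{Q(g)}{N_g}\Big\}
\]
and
\[
\E\,d^2(\hat\theta,\theta_0)\le C\big\{\E\|\hat g-g_0\|^2+N_\Lambda^{-2r/(2r+1)}\big\}.
\]
\end{theorem}

\begin{theorem}\label{th2}
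Let Conditions (C5) and (C6) hold, and let $D\ge2B+2$. There is a sieve of sparse deep ReLU networks, depending only on $\cH$, for which
\[
\sup_{\mathcal P}\E\|\hat g-g_0\|^2\le C\gamma_{N_g}^2,\qquad
\sup_{\mathcal P}\E\,d^2(\hat\theta,\theta_0)\le C\big\{\gamma_{N_g}^2+N_\Lambda^{-2r/(2r+1)}\big\}.
\]
\end{theorem}

\begin{theorem}\label{th3}
Let Conditions (C5) and (C6) hold, with $B\ge2$ and $D\ge u-c+2$. Suppose that some layer $l$ with $\tilde\alpha_l/\tilde d_l=\sigma$ satisfies $\tilde d_l\le\min(d_0,\dots,d_l)$. Then
\[
\inf_{\check g}\sup_{\mathcal P}\E\|\check g-g_0\|^2\ge\frac{\gamma_{N_g}^2}{C},\qquad
\inf_{\check\theta}\sup_{\mathcal P}\E\,d^2(\check\theta,\theta_0)\ge\frac{\gamma_{N_g}^2+N_\Lambda^{-2r/(2r+1)}}{C},
\]
where the infima run over all estimators, possibly randomized, that use the data of both phases.
\end{theorem}

Theorem~\ref{th1} is an oracle inequality whose bound for $\hat g$ contains no baseline term, although $\Lambda_0$ need only be Lipschitz. Theorems~\ref{th2} and~\ref{th3} identify both minimax risks up to constants. The restriction on the dimensions in Theorem~\ref{th3} is of the kind already needed for regression in \citet[Theorem~3]{sh}. Condition (C6) is used in the upper bounds only for Regime~II. Without it, Theorems~\ref{th1} and~\ref{th2} hold with $N_2$ replaced by zero.

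The setting of \citet{xl} corresponds to $\rho=1$ and a fixed $p_s>0$. There Condition (C5) holds for every three times continuously differentiable $G$ with $G(0)=0$ and $G'>0$, and Theorem~\ref{th2} gives
\[
\|\hat g-g_0\|=O_p(\gamma_n),\qquad d(\hat\theta,\theta_0)=O_p(\gamma_n+n^{-r/(2r+1)}).
\]
Their normalization $\E g(Z)=0$ changes these errors by at most a constant factor. Their entropy bound takes the polynomial degree to be at most the network sparsity, which is $O(n\gamma_n^2\log n)$. With $n^\nu$ so restricted, their joint bound is at least of order $\gamma_n\log^2n+n^{-r/(2r+2)}$, so both terms are improved.

The assumptions differ in one further respect. \citet{xl} postulate that the expected log-likelihood is quadratically curved in their metric. We instead assume two-sided bounds on the density of $Z$ given $U$ and a lower bound on the slope of the baseline, and we prove the curvature that we need.

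\section{An Application}\label{sec:app}

We apply the theorems to the logarithmic transformations $G(x)=\log(1+\vartheta x)/\vartheta$ with $\vartheta\ge0$. The value $\vartheta=0$ stands for proportional hazards, $G(x)=x$, and $\vartheta=1$ gives proportional odds.

\begin{proposition}\label{pr1}
For a logarithmic transformation, Conditions (C5) and (C6) hold for all $\rho\in(0,1]$ with $\kappa=\rho$ and with $D_1$ depending only on $D$ and $\vartheta$.
\end{proposition}

If $p_v$ is bounded away from zero, it follows that $N_g\asymp1\vee n\min\{q\rho,p_s+q\rho^3\}$. Table~\ref{tab} lists the three phases. A subcohort fraction below $q\rho^3$ gives the same rate as no subcohort, and raising the fraction above $q\rho$ brings no further gain for a given $q$. For a fixed event rate and $q=1$, the covariates of the cases suffice for the full-cohort rate. Repeated visits are essential for this conclusion: with current status data, $p_v=0$ and $N_g=1\vee\min(N_0,N_1)$.

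\begin{table}[ht]
\centering
\caption{Effective sample size for $g_0$ under a logarithmic transformation}\label{tab}
\begin{tabular}{lll}
\toprule
Subcohort fraction & Order of $N_g$ & What limits the accuracy\\
\midrule
$p_s\le q\rho^3$ & $nq\rho^3$ & information in the timing of the cases\\
$q\rho^3\le p_s\le q\rho$ & $np_s$ & size of the subcohort\\
$p_s\ge q\rho$ & $nq\rho$ & number of sampled cases\\
\bottomrule
\end{tabular}
\end{table}

The next result shows that the oracle inequality of Theorem~\ref{th1} fails for weighted likelihood. Let $l_n^w(\Lambda,g)=\sum_iw_i\log\Pr_{\Lambda,g}(J=J_i\mid U_i,Z_i)$ be the criterion of \citet{xl}.

\begin{proposition}\label{pr2}
Let Condition (C5) hold. Suppose that $Z$ is uniform, that every subject is examined at $c$ and $u$, that $g_0=0$, and that $\lambda_0\in\cM$ is known. Put $g_1(z)=N_0^{-1/2}(z_1-1/2)$. If $N_0\to\infty$ and $N_0/N_1\to0$, then
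\[
\liminf\Pr\{l_n^w(\Lambda_0,g_1)>l_n^w(\Lambda_0,g_0)\}>0 .
\]
\end{proposition}

On the sieve $\{g_0,g_1\}$, the weighted likelihood estimator therefore has squared risk of order $1/N_0$, while Theorem~\ref{th1} gives $O(1/N_g)$. For example, take $q=1$, $\rho=n^{-1/5}$ and $p_s=n^{-9/10}$. Weighted likelihood then errs by order $n^{-1/20}$ on this two-point sieve. Our estimator attains $n^{-2/15}$ over a whole H\"older ball of smoothness two in two dimensions, with the baseline unknown.

\section{Concluding Remarks}\label{sec:end}

The minimax rates for the transformation model under case-cohort sampling are governed by the two effective sample sizes in \eqref{sizes}. The subcohort and the timing of the cases are separate sources of information about the covariate effect. In the usual models, the timing of one sampled case is worth about $\rho^2$ members of the subcohort.

Our estimator is designed to show what is statistically possible. It searches a large finite family of networks, its constants are conservative, and we make no claim about its computational cost or numerical performance. In Regime~II it extracts a signal of order $\kappa$, so it relies on model \eqref{model} being correct to that order. We have also placed no smoothness restriction on the covariate distribution. If that distribution were known to be much smoother than $g_0$, a smaller subcohort might suffice.

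\section*{Appendix: Proofs of Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $C$ and $C'$ denote constants of the kind described before Theorem~\ref{th1}, and their values may change between occurrences. The same convention applies to $O(\cdot)$ and $\asymp$. We write $\PP\phi$ for the expectation of $\phi$ over a new subject, with all estimated functions held fixed. Put $\chi=\psi+\log\psi'$, so that $\exp(\chi)$ is the derivative of $\exp(\psi)$.

We use Bernstein's inequality in the following form. Let $X=\sum_i\phi(O_i)$ be a sum over an i.i.d.\ sample of fixed or Poisson size, with $|\phi|\le b$ and $\E\sum_i\phi^2(O_i)\le v$. Then $|X-\E X|\le\sqrt{2vt}+bt$ with probability at least $1-2\exp(-t)$.

We also use the Kolmogorov--Tikhomirov bound \citep[Theorem~2.7.1]{vw}. A subset of a H\"older ball of order $\alpha$ on a $k$-dimensional cube has an $\varepsilon$-net in the supremum norm with log-cardinality $O(\varepsilon^{-k/\alpha})$.

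The conditions involve constants $D,D_1\ge2$, $r\ge1$ and $0<\eta\le u-c$.
\begin{enumerate}
\item[(C1)] $\int g_0=0$ and $\|g_0\|_\infty\le D$.
\item[(C2)] Given $U$, the covariate has a density $f(z\mid U)$ on $[0,1]^p$ with values in $[1/D,D]$.
\item[(C3)] All visits lie in $[c,u]$, consecutive visits are at least $\eta$ apart, and $\Pr(K\ge2)\ge p_v$.
\item[(C4)] $\lambda_0\in\cM$. The class $\cM$ consists of the functions on $[c,u]$ whose H\"older norm of order $r$ is at most $D$ and which satisfy $\lambda(t')-\lambda(t)\ge(t'-t)/D$ for $t\le t'$.
\item[(C5)] On $[-7D,7D]$, the function $\psi$ is three times continuously differentiable, $|\psi|$, $|\psi''|$ and $|\psi'''|$ are at most $D_1$, $1/D_1\le\psi'\le D_1$, and $\rho\exp(\psi)\le1-1/D_1$.
\item[(C6)] On $[-7D,7D]$, $\kappa/D_1\le|\psi''|\le D_1\kappa$ and $|\psi'''|\le D_1\kappa$.
\end{enumerate}
The density in (C2) need not be continuous in either argument, and the visit times may be discrete or continuous. Condition (C3) bounds $K$ by $1+(u-c)/\eta$. Every element of $\cM$ is bounded by $D$ and is $D$-Lipschitz. Conditions (C5) and (C6) concern only $G$ and $\rho$. Four auxiliary lemmas are proved at the end of the Appendix.

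\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Step 1: reductions.} Since $N_2\le N_1$, we have $N_g\le1\vee64N$. Also $N\le M\le n'$. Fix $g^*\in\cG$. If $N<2\exp(D_1)$ or $Q(g^*)>N$, then $Q(g^*)/N_g\ge1/C$, and the bound in terms of $g^*$ follows from $\|\hat g-g_0\|\le2D$. We may thus assume that $g^*\in\cG_n$ and $m\asymp\sqrt M$.

Extend the cohort to an infinite i.i.d.\ sequence and fill the folds from its eligible members. The total size of the folds is Poisson with mean $4n'$. The number of eligible subjects among the first $\lfloor n/2\rfloor$ is binomial with mean at least $10n'$. The extension therefore changes $\hat g$ with probability at most $2\exp(-n'/C)\le C/N$, which is negligible.

After the extension the folds are independent Poisson samples, and so are their restrictions to disjoint bins or cells. In Steps 2--5 and in the lemmas, a subject is drawn conditionally on being eligible. Eligibility depends only on $U$, so \eqref{probs} and (C2) remain valid. Bins and cells of probability zero are ignored.

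\emph{Step 2: population calibration.} Let $\pi_I=\Pr(V\in I)$. By \eqref{probs}, $\E(W\mid U,Z)=\exp\{\psi(x_0)\}$. The population version of the calibration sum is therefore
\[
\bar\Psi(b)=\E\big[1-\exp\{\psi(x_0)-\psi(b+g(Z))\}\mid V\in I\big].
\]
On $[-4D,4D]$ we have $\bar\Psi'\asymp1$, and $\bar\Psi(-3D)\le0\le\bar\Psi(3D)$. Let $b_g(I)\in[-3D,3D]$ be the root, and put $x_g(v,z)=b_g(I)+g(z)$ for $v\in I$. The mean value theorem gives
\begin{equation}\label{mvt}
\exp\{\psi(x_0)-\psi(x_g)\}-1=a_g\cdot(x_0-x_g),
\end{equation}
where $a_g(v,z)$ lies between $\exp(-2D_1)/D_1$ and $D_1\exp(2D_1)$.

Let $\omega_{g,I}$ be the probability density proportional to $z\mapsto\E\{a_g(V,z)f(z\mid U)\mid V\in I\}$. It belongs to $\mathcal W$. Write $\Pi_{g,I}\phi=\phi-\int\omega_{g,I}\phi$. By \eqref{mvt}, the equation $\bar\Psi(b_g(I))=0$ says that $b_g(I)-\int\omega_{g,I}(g_0-g)$ is a weighted average of $\lambda_0$ over $I$. Since $\lambda_0$ is Lipschitz,
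\begin{equation}\label{proj}
x_0(v,z)-x_g(v,z)=\Pi_{g,I}(g_0-g)(z)+O(1/m)\qquad\text{for }v\in I .
\end{equation}
Note that $\|\Pi_{g,I}\phi\|\le C\|\phi\|$, and that $\|\Pi_{g,I}\phi\|\ge\|\phi\|$ when $\int\phi=0$.

Fix $g,g'\in\cG_n$ and $t\ge1$, and put $e=g'-g$ and $s=\|e\|$. Let $\mathcal D=0$ in Regime~I and $\mathcal D=\PP(\tilde\delta-\delta_0)^2$ in Regime~II. In Steps 3 and 4 we show that, for a constant $c_0>0$ and with probability at least $1-4\exp(-t)$,
\begin{align}
S(g,g')&\le Cs\big(\|g-g_0\|+\mathcal D+\sqrt{t/N}\big)+Ct/N,\label{up}\\
S(g,g')&\ge c_0s^2-Cs\big(\|g'-g_0\|+\mathcal D+\sqrt{t/N}\big)-Ct/N.\label{low}
\end{align}

\emph{Step 3: Regime I.} Given $(U,Z)$, the weight $w$ has mean one and second moment at most $1/p_s$, and $W$ has second moment at most $C/(q\rho)$. Conditionally on fold~1, Bernstein's inequality applies to \eqref{S1} with $b=C/N$ and $v=Cs^2/N$. Hence $S(g,g')$ is within $C(s\sqrt{t/N}+t/N)$ of its conditional mean $\sum_I\Gamma_I(\hat b_g(I))$, where
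\[
\Gamma_I(b)=\PP\Big(\one\{V\in I\}\,e(Z)\big[\exp\{\psi(x_0)-\psi(b+g(Z))\}-1\big]\Big).
\]
We have $|\Gamma_I'|+|\Gamma_I''|\le Cs\pi_I$. By Lemma~\ref{cal}, replacing $\hat b_g$ by $b_g$ costs at most $Cs\sqrt{t/M}$.

At $b=b_g(I)$ the square bracket has mean zero on $\{V\in I\}$, so $e$ may be replaced by $\Pi_{g,I}e$. Then \eqref{mvt} and \eqref{proj} give
\[
\Gamma_I(b_g(I))=\PP\Big(\one\{V\in I\}\,a_g\,\Pi_{g,I}e\,\big\{\Pi_{g,I}(g_0-g)+O(1/m)\big\}\Big).
\]
By (C2) and the Cauchy--Schwarz inequality, this is at most $C\pi_Is(\|g-g_0\|+1/m)$. Writing $g_0-g=e+(g_0-g')$ shows that it is at least $\pi_I\{s^2/C-Cs(\|g'-g_0\|+1/m)\}$. Summing over $I$ and using $1/m\le C/\sqrt N$ proves \eqref{up} and \eqref{low}.

\emph{Step 4: Regime II.} Now $K\ge2$, so $\delta_\lambda(U)\in[\eta/D,2D]$ for all $\lambda\in\cM$. For such $\delta$ and $|x|\le5D$, Conditions (C5) and (C6) give
\begin{equation}\label{der}
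-\partial_\delta\mu=\mu\,\psi'(x-\delta)\asymp1,\qquad
\varsigma\,\partial_x\mu=\mu\,|\psi'(x-\delta)-\psi'(x)|\asymp\kappa .
\end{equation}
The number $n_A$ of sampled cases of fold~4 in a cell $A$ is Poisson with mean $\nu_A=M\,\PP[\one_A\exp\{\psi(x_0)\}]$. Given these numbers, the cases in each cell are i.i.d. Their covariate density $f_A$ is proportional to $\E[\exp\{\psi(x_0(V,z))\}f(z\mid U)\mid A]$, so $f_A\in\mathcal W$. The expected number of pairs $k_A$ lies between $(\nu_A-1)/2$ and $\nu_A/2$. There are at most $m^2$ cells, so
\begin{equation}\label{pairs}
k_A\le CM\Pr(A),\qquad \sum_Ak_A\ge\frac{M\exp(-D_1)-m^2}2\ge\frac MC .
\end{equation}

From \eqref{weight}, $\|h_e\|\le2s$ and $\|h_e\|_\infty\le4D$. The residuals are bounded. Conditionally on folds 1--3, Lemma~\ref{conc} shows that with probability at least $1-2\exp(-t)$ the statistic $S(g,g')$ differs from its conditional mean by at most
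\begin{equation}\label{noise}
C\,\frac{s\sqrt{Mt}+t}{M\kappa}\le C\big(s\sqrt{t/N}+t/N\big).
\end{equation}

To compute that mean, put
\[
\bar R(\delta,\delta',y,x)=\frac{\mu(\delta,y)/\mu(\delta',x)-1}{\psi'(x-\delta')}.
\]
By \eqref{probs}, the residual of a sampled case has mean $\bar R(\delta_0,\tilde\delta,x_0,\hat x_g)$ given $(U,Z)$. In each cell $A$, fix an eligible schedule that respects the gaps in (C3). Let $v_A$ be its last visit, and let $\delta_A$ and $\tilde\delta_A$ be the values of $\delta_0$ and $\tilde\delta$ at this schedule. Define
\[
\bar R_A(b,z)=\bar R\big(\delta_A,\tilde\delta_A,x_0(v_A,z),b+g(z)\big).
\]
The functions $\lambda_0$, $\tilde\lambda$ and $\bar R$ are Lipschitz. On a cell $A\subset\{V\in I\}$, the mean of the residual is therefore $\bar R_A(\hat b_g(I),Z)+O(1/m)$. For a function $\phi$ of $z$, write
\[
\mathcal B_A(\phi)=\iint h_e(z,z')\{\phi(z)-\phi(z')\}f_A(z)f_A(z')\,dz\,dz',
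\]
so that $|\mathcal B_A(\phi)|\le Cs\|\phi\|$ and $\mathcal B_A$ vanishes on constants. The conditional mean of $S(g,g')$ equals
\[
\sum_I\Gamma_I(\hat b_g(I))+O\Big(\frac s{m\kappa}\Big),\qquad
\Gamma_I(b)=\frac\varsigma{M\kappa}\sum_{A\subset\{V\in I\}}k_A\,\mathcal B_A\big(\bar R_A(b,\cdot)\big).
\]
Since $m\kappa\asymp\sqrt N$, the remainder is $O(s/\sqrt N)$.

The functions $\Gamma_I$ are independent of fold~1. By (C5) and \eqref{pairs} they satisfy $|\Gamma_I'|+|\Gamma_I''|\le Cs\pi_I/\kappa$. Lemma~\ref{cal}, applied conditionally on folds 2 and 3, lets us replace $\hat b_g$ by $b_g$ at a cost of $Cs\kappa^{-1}\sqrt{t/M}=Cs\sqrt{t/N}$.

It remains to evaluate $\sum_I\Gamma_I(b_g(I))$. In the rest of this step, $x_0$ and $x_g$ are evaluated at $(v_A,z)$. Adding and subtracting $\mu(\delta_A,x_g)$ and using \eqref{der}, we obtain
\[
\bar R_A(b_g(I),z)=\varsigma\kappa\,a_A(z)(x_0-x_g)+\Xi_A(x_g),\qquad \Xi_A(x)=\bar R(\delta_A,\tilde\delta_A,x,x).
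\]
Here $a_A$ lies between $\eta\exp(-4D_1)/(DD_1^2)$ and $2DD_1^2\exp(4D_1)$, and hence in $[1/C_*,C_*]$. By the definition of $\chi$,
\[
\Xi_A(x)=\int_0^{\tilde\delta_A-\delta_A}\exp\{\chi(x-\tilde\delta_A+y)-\chi(x-\tilde\delta_A)\}\,dy .
\]
Condition (C6) gives $\chi''=\psi''+\psi'''/\psi'-(\psi''/\psi')^2=O(\kappa)$. Differentiating under the integral thus yields $|\Xi_A'|\le C\kappa(\tilde\delta_A-\delta_A)^2$. As $\mathcal B_A$ vanishes on constants, the terms $\Xi_A$ contribute at most
\[
\frac{Cs}M\sum_Ak_A(\tilde\delta_A-\delta_A)^2\le Cs(\mathcal D+1/m)
\]
in absolute value. Together with \eqref{proj}, this gives
\[
\sum_I\Gamma_I(b_g(I))=\sum_I\sum_{A\subset\{V\in I\}}\frac{k_A}M\,\mathcal B_A\big(a_A\Pi_{g,I}(g_0-g)\big)+O\{s(\mathcal D+1/m)\}.
\]
Each term $\mathcal B_A(a_A\Pi_{g,I}(g_0-g))$ is at most $Cs\|g-g_0\|$. By the decomposition $g_0-g=e+(g_0-g')$ and Lemma~\ref{wit}, it is at least $s^2/C-Cs\|g'-g_0\|$. Now \eqref{pairs} and \eqref{noise} imply \eqref{up} and \eqref{low}.

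\emph{Step 5: selection.} Let $1\le t_0\le N$ and $\Upsilon^2=\|g^*-g_0\|^2+\{Q(g^*)+t_0\}/N$. Apply \eqref{up} and \eqref{low} to all pairs $(g,g')$, with $t=Q(g)+Q(g')+t_0$. By \eqref{sieve} and Lemma~\ref{pil}, these bounds and the bound $\mathcal D\le C\Upsilon$ hold together with probability at least $1-C\exp(-t_0)$.

Take $\tau_1=c_0/2$. On this event, Young's inequality gives, for all $g,g'\in\cG_n$,
\begin{align*}
S(g^*,g')-\tau_1\|g^*-g'\|^2&\le C\Upsilon^2+C'Q(g')/N,\\
S(g,g^*)-\tau_1\|g-g^*\|^2&\ge(c_0/4)\|g-g^*\|^2-C\Upsilon^2-C'Q(g)/N .
\end{align*}
With $\tau_2=C'$ in \eqref{crit}, it follows that
\[
(c_0/4)\|\hat g-g^*\|^2-C\Upsilon^2\le\operatorname{Cr}(\hat g)\le\operatorname{Cr}(g^*)\le C\Upsilon^2 .
\]
Thus $\|\hat g-g_0\|^2\le C\Upsilon^2$. For $t_0>N$ this bound holds surely. Integrating over $t_0$, and recalling that $Q(g^*)\ge1$, proves the first assertion.

\emph{Step 6: the baseline.} The second assertion is trivial if $N_\Lambda=1$. Otherwise $N_\Lambda\le2\max\{N_1,\min(N_0,n\rho)\}$. Condition on $\hat g$, which is independent of the second half of the cohort. Choose $\lambda^*\in\cM_\varepsilon$ with $\|\lambda^*-\lambda_0\|_\infty\le\varepsilon$, and put $s_\lambda^2=\PP\sum_k(\lambda-\lambda^*)^2(U_k)$.

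Given $(U,Z)$, regard the mean of the $k$th term of the loss as a function of $b=\lambda(U_k)$. For \eqref{loss1} and \eqref{loss2}, its derivative is respectively
\[
1-\exp\{\psi(\lambda_0(U_k)+g_0)-\psi(b+\hat g)\}
\quad\text{and}\quad
\exp\{\psi(b+\hat g)\}-\exp\{\psi(\lambda_0(U_k)+g_0)\}.
\]
Both expressions have slope at least $1/C$ in $b$, and both are $O(\varepsilon+|\hat g-g_0|(Z))$ at $b=\lambda^*(U_k)$. Since $K$ is bounded,
\[
\PP\{\mathcal L(\lambda)-\mathcal L(\lambda^*)\}\ge s_\lambda^2/C-Cs_\lambda(\varepsilon+\|\hat g-g_0\|).
\]

Bernstein's inequality applies to the average of $\mathcal L(\lambda)-\mathcal L(\lambda^*)$ with $v=bs_\lambda^2$, where $b=C/N_1$ for \eqref{loss1} and $b=C/N_0+C/(n\rho)$ for \eqref{loss2}. The choice of the loss ensures that $b\le C/N_\Lambda$. Take a union bound over $\cM_\varepsilon$, with $t=t_0+\log|\cM_\varepsilon|\le t_0+C\varepsilon^{-1/r}$. With probability at least $1-2\exp(-t_0)$, the minimizer then satisfies
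\[
0\ge s_{\hat\lambda}^2/C-Cs_{\hat\lambda}\big(\varepsilon+\|\hat g-g_0\|+\sqrt{t/N_\Lambda}\big)-Ct/N_\Lambda .
\]
As $\varepsilon^{-1/r}/N_\Lambda=\varepsilon^2$, we get $s_{\hat\lambda}^2\le C(\varepsilon^2+\|\hat g-g_0\|^2+t_0/N_\Lambda)$. Integrating over $t_0$ and using that the exponential is Lipschitz on $[-D,D]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We first recall the standard entropy bound for $\cH$. By Whitney's theorem \citep[Chapter~VI, Theorem~4]{stein}, a H\"older function on a cube extends to the whole space, with its norm increased by a factor that does not depend on the cube. All component functions can thus be regarded as elements of fixed H\"older balls on fixed cubes that contain the ranges of the preceding layer.

Cover the balls of layer $l$ with accuracy $\varepsilon^{\alpha_l/\tilde\alpha_l}$. This takes a net of log-cardinality $O(\varepsilon^{-\tilde d_l/\tilde\alpha_l})$. The composition of the later layers is H\"older continuous with exponent $\tilde\alpha_l/\alpha_l$, so replacing layer $l$ by net elements changes the output by $O(\varepsilon)$. There are finitely many layers, components and choices of active variables. Hence, for $\varepsilon\le1/2$, the class $\cH$ contains an $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/\sigma}$.

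We next use the approximation result of \citet[Theorem~5 and the proof of Theorem~1]{sh}. Every element of $\cH$ is within $\varepsilon$, in the supremum norm, of a ReLU network with depth $O(\log(1/\varepsilon))$ and with $O(\varepsilon^{-1/\sigma}\log(1/\varepsilon))$ nonzero parameters. Replace each element of the net by such a network, and adjust the output bias so that the integral is zero. The resulting set $\cG^{(\varepsilon)}$ is bounded by $2B+1\le D$ and approximates every element of $\cH_0$ within $4\varepsilon$.

Let $\cG=\bigcup_{j\ge1}\cG^{(2^{-j})}$. Give the elements of the $j$th set the complexity $j+\log|\cG^{(2^{-j})}|$, taking the smallest value if a function occurs more than once. Then \eqref{sieve} holds, and Theorem~\ref{th1} gives
\[
\E\|\hat g-g_0\|^2\le C\min_{j\ge1}\big(4^{-j}+2^{j/\sigma}/N_g\big)\le C\gamma_{N_g}^2 .
\]
The bound for $d$ follows from the second part of Theorem~\ref{th1}.
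\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We use Assouad's lemma \citep[Theorem~2.12]{tsy} in the following form. Consider laws of $O$ indexed by $\zeta\in\{0,1\}^{k'}$, such that the squared Hellinger distance $H^2$ between neighbouring laws is at most $1/n$. Suppose that there are $k'$ disjoint sets, and that the target function on the $j$th set depends only on $\zeta_j$. If changing $\zeta_j$ moves the target on that set by a squared $L^2$ distance of at least $v$, then every estimator has maximal squared risk at least $k'v/C$.

In each family below the law of $U$ is fixed. Let $p_\zeta(j,z\mid U)$ be the conditional density of $(J,Z)$. If the law of $(U,J)$ does not depend on $\zeta$, the subjects with $\varphi=0$ contribute nothing to $H^2$. The inequality $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$ then gives
\begin{equation}\label{hell}
H^2\le\E\sum_{j=1}^{K+1}q_j\int(p_\zeta+p_{\zeta'})\log^2\frac{p_\zeta}{p_{\zeta'}}\,dz,
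\end{equation}
where $q_j=q$ for $j\le K$ and $q_{K+1}=p_s$.

\emph{The covariate effect.} Fix the baseline $\lambda_*(t)=t-c$, which lies in $\cM$, and any law of $U$ that satisfies (C3) and $\Pr(K\ge2)\le2p_v$. We use the bumps of \citet[Theorem~3]{sh}, arranged so that all alternatives have the same distribution.

Let $l$ be the layer in the statement, and divide $[0,1]^{\tilde d_l}$ into $k^{\tilde d_l}$ equal cubes, with $k$ even. Group the cubes in pairs, and let $\zeta_j$ select one cube of the $j$th pair. Let $\phi\ge0$ be a nonzero smooth function with compact support in the open unit cube. On each selected cube place a rescaled copy of $\phi$, multiplied by $k^{-\alpha_l}$. If $\phi$ is small enough, the sum $\Phi_\zeta$ has H\"older norm of order $\alpha_l$ at most one, for all $k$ and $\zeta$.

Let the layers before $l$ pass on the first $\tilde d_l$ coordinates, and let each layer $j>l$ apply $y\mapsto y^{\alpha_j\wedge1}$ to its first coordinate. These maps have H\"older norm at most $2\le B$. Hence $\Phi_\zeta^{\tilde\alpha_l/\alpha_l}\in\cH$, and its centred version $g_\zeta$ lies in $\cH_0$. All the $g_\zeta$ have the same distribution under Lebesgue measure, and the centring constant is the same for all $\zeta$. Moreover, $\|g_\zeta\|_\infty\le k^{-\tilde\alpha_l}$, and neighbours satisfy
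\begin{equation}\label{sep}
\|g_\zeta-g_{\zeta'}\|^2\asymp k^{-2\tilde\alpha_l-\tilde d_l}.
\end{equation}

Let $P_j(y)$ be the probability that $J=j$, given $U$ and a covariate effect equal to $y$. With $\lambda_j=\lambda_*(U_j)$,
\begin{gather*}
P_1(y)=\rho\exp\{\psi(\lambda_1+y)\},\qquad P_{K+1}(y)=1-\rho\exp\{\psi(\lambda_K+y)\},\\
P_j(y)=\rho\int_{\lambda_{j-1}}^{\lambda_j}\exp\{\chi(x+y)\}\,dx\qquad(2\le j\le K).
\end{gather*}
For $j\le K$, the derivative $(\log P_j)'$ is either a value of $\psi'$ or an average of values of $\chi'=\psi'+\psi''/\psi'$. It is bounded by (C5), and
\begin{equation}\label{scores}
(\log P_j)'(y)=\psi'(\lambda_K+y)+O(\kappa\one\{K\ge2\})\quad(j\le K),\qquad -(\log P_{K+1})'(y)\asymp\rho .
\end{equation}
Only the first relation in \eqref{scores} uses (C6).

Consider two choices of covariate density:
\[
f_\zeta(z\mid U)=1,\qquad\text{or}\qquad
f_\zeta(z\mid U)=\frac{\exp\{-\psi(\lambda_K+g_\zeta(z))\}}{\int\exp\{-\psi(\lambda_K+g_\zeta(z'))\}\,dz'} .
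\]
Both satisfy (C2) once $k$ exceeds a constant. Because the $g_\zeta$ have a common distribution, neither the denominator nor the law of $(U,J)$ depends on $\zeta$. So \eqref{hell} applies, and the cases have total mass $O(\rho)$ given $U$.

For the first choice, \eqref{scores} and $p_s\le q$ give
\[
nH^2\le Cn(q\rho+p_s\rho^2)\|g_\zeta-g_{\zeta'}\|^2\le CN_1\|g_\zeta-g_{\zeta'}\|^2 .
\]
For the second choice, the density cancels the leading term of $(\log P_j)'$ for every $j\le K$. Therefore
\[
nH^2\le Cn(q\rho\,p_v\kappa^2+p_s)\|g_\zeta-g_{\zeta'}\|^2=C(N_2+N_0)\|g_\zeta-g_{\zeta'}\|^2 .
\]
Use the choice with the smaller bound, and let $k$ be the first even integer above a large constant multiple of $N_g^{1/(2\tilde\alpha_l+\tilde d_l)}$. By \eqref{sep}, $nH^2\le1$. Assouad's lemma with $k'=k^{\tilde d_l}/2$ gives the lower bound $k^{-2\tilde\alpha_l}/C\asymp\gamma_{N_g}^2$.

\emph{The baseline.} Take $g_0(z)=z_1-1/2$, which lies in $\cH_0$. With probability $p_v$, a subject is examined at $c$ and $u$ and has a uniform covariate. Otherwise there is a single visit, uniform on $[c,u]$.

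Divide $[c,u]$ into $k$ equal intervals. Obtain $\lambda_\zeta$ from $\lambda_*$ by adding, inside each interval with $\zeta_j=1$, a rescaled copy of a fixed smooth bump multiplied by $k^{-r}$. For a small enough bump the perturbation has H\"older norm at most $1/2$, so $\lambda_\zeta\in\cM$. The subjects with two visits are not affected. Since $p_v\le1/2$, changing one coordinate of $\zeta$ changes $\exp(\lambda_\zeta)$ by an amount of order $k^{-2r-1}$ in the squared norm used in $d$.

If $f\equiv1$, the squared Hellinger distance between neighbouring laws of the complete data $(U,J,Z)$ is $O(\rho k^{-2r-1})$. The observation $O$ is a randomized function of these data, so $nH^2\le Cn\rho k^{-2r-1}$.

Alternatively, give a subject with a single visit at $t$ the density $f_\zeta(z\mid t)=1+\beta_\zeta(t)g_0(z)$, where
\[
\beta_\zeta(t)=\frac{\int[\exp\{\psi(\lambda_*(t)+g_0)\}-\exp\{\psi(\lambda_\zeta(t)+g_0)\}]\,dz}{\int g_0\exp\{\psi(\lambda_\zeta(t)+g_0)\}\,dz}.
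\]
The denominator is the covariance of $g_0$ with a function of $g_0$ whose slope is at least $1/C$, so it is at least $1/C$. Thus $\beta_\zeta=O(k^{-r})$, and (C2) holds once $k$ exceeds a constant. By construction $\Pr(\Delta=1\mid U)$ does not depend on $\zeta$, so \eqref{hell} applies. For neighbours, $\log(p_\zeta/p_{\zeta'})$ is $O(k^{-r})$ when $t$ lies in one particular interval and is zero otherwise. Hence $nH^2\le C(N_0+N_1)k^{-2r-1}$.

Using the better family, with $k$ a large constant multiple of $N_\Lambda^{1/(2r+1)}$ rounded up, gives the lower bound $N_\Lambda^{-2r/(2r+1)}/C$. The minimax risk for $d^2$ is at least the larger of the two lower bounds, and hence at least half their sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr1}]
Put $v=\rho\exp(x)$, which lies in $(0,\exp(7D)]$, and let $\mathcal E(v)=vF'(v)/F(v)$. Then
\[
\psi=x+\log\{F(v)/v\},\qquad \psi'=\mathcal E(v),\qquad \psi''=v\mathcal E'(v),\qquad \psi'''=v\mathcal E'(v)+v^2\mathcal E''(v).
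\]
The functions $F(v)/v$, $\mathcal E(v)$ and $1-F(v)$ are smooth and positive on $[0,\infty)$. This gives (C5) and the upper bounds in (C6). Since $F'(v)=(1+\vartheta v)^{-1-1/\vartheta}$,
\[
\frac1{\mathcal E(v)}=\int_0^1\Big(\frac{1+\vartheta v}{1+\vartheta yv}\Big)^{1+1/\vartheta}dy,
\]
where the integrand is $\exp\{(1-y)v\}$ if $\vartheta=0$. For $y<1$ the integrand has a strictly positive derivative in $v$ on $[0,\infty)$. So $\mathcal E'$ is negative and bounded away from zero on $[0,\exp(7D)]$, and $|\psi''|\asymp v\asymp\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr2}]
Write $(p_s/\rho)\{l_n^w(\Lambda_0,g_1)-l_n^w(\Lambda_0,g_0)\}=\sum_iX_i$, where the $X_i$ are i.i.d. We use the bounds on $(\log P_j)'$ that were derived from (C5) in the proof of Theorem~\ref{th3}; they hold for every baseline in $\cM$. For a sampled non-case, $|X_i|\asymp|g_1(Z_i)|$. For a sampled case, $|X_i|\le C(N_0/N_1)|g_1(Z_i)|$.

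It follows that $|X_i|\le CN_0^{-1/2}\to0$ and $n\E X_1^2\asymp1$, since the cases contribute only $O(N_0/N_1)$ to the latter. The complete-data Kullback--Leibler divergence between the two candidates is $O(\rho\|g_1\|^2)$, so $n\E X_1=O(N_0\|g_1\|^2)=O(1)$. The sum thus has bounded mean and variance of order one, and Lindeberg's theorem gives the claim.
\end{proof}

The remaining four lemmas use the notation of Steps 1 and 2 in the proof of Theorem~\ref{th1}. The first shows that smooth functionals of the calibrated values have a parametric error.

\begin{lemma}\label{cal}
Fix $g\in\cG_n$, $a>0$ and $t\ge1$. Let the $\Gamma_I$ be nonrandom, twice differentiable functions on $[-4D,4D]$ with $|\Gamma_I'|+|\Gamma_I''|\le a\pi_I$. Then, with probability at least $1-2\exp(-t)$,
\[
\Big|\sum_I\{\Gamma_I(\hat b_g(I))-\Gamma_I(b_g(I))\}\Big|\le Ca\sqrt{t/M}.
\]
\end{lemma}

\begin{proof}
Fix a bin $I$. Write $M_I=M\pi_I$, $b^\circ=b_g(I)$ and $\xi=\hat b_g(I)-b^\circ$. Let $\Psi(b)$ be the signed calibration sum divided by $n'\pi_I$. This function is continuous and nondecreasing, and its mean is $\bar\Psi$. For each $b$, both $\Psi(b)$ and $\Psi'(b)$ are Poisson sums with terms bounded by $C/M_I$ and variance at most $C/M_I$.

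For $0<y\le D$, let $\Omega_y$ be the event that $\Psi(b^\circ-y)<0<\Psi(b^\circ+y)$. Since $\bar\Psi'\asymp1$, Bernstein's inequality gives $\Pr(\Omega_y^c)\le4\exp(-M_Iy^2/C)$. On $\Omega_y$, we have $\Psi(\hat b_g(I))=0$ and $|\xi|<y$. As $|\xi|\le7D$ always, enlarging $C$ yields
\begin{equation}\label{subg}
\Pr(|\xi|\ge y)\le4\exp(-M_Iy^2/C)\qquad\text{for all }y>0 .
\end{equation}
In particular, $\E\xi^2\le C/M_I$ and $\E\xi^4\le C/M_I^2$.

We claim that $|\E\xi|\le C/M_I$. This is clear if $M_I<1$. Otherwise, Taylor's formula gives
\[
\bar\Psi'(b^\circ)\xi=\Psi(\hat b_g(I))-\Psi(b^\circ)-(\Psi'-\bar\Psi')(b^\circ)\,\xi-\tfrac12\Psi''(\tilde b)\,\xi^2
\]
for an intermediate point $\tilde b$. The first term on the right is bounded in absolute value by $|\Psi(b^\circ)|\one_{\Omega_D^c}$, whose mean is at most $CM_I^{-1/2}\exp(-M_I/C)\le C/M_I$. The second term has mean zero. The third has mean $O(1/M_I)$ by the Cauchy--Schwarz inequality.

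For the fourth term, $\sup|\Psi''|$ is at most $C/M_I$ times the number of sampled cases in the bin. Its second moment is therefore bounded, and the Cauchy--Schwarz inequality again gives a mean of $O(1/M_I)$. This proves the claim.

It follows that $X_I=\Gamma_I(\hat b_g(I))-\Gamma_I(b_g(I))$ satisfies $|\E X_I|\le a\pi_I(|\E\xi|+\E\xi^2)\le Ca/M$. These means add up to at most $Cam/M\le Ca/\sqrt M$. The $X_I$ are independent, and by \eqref{subg} each $X_I-\E X_I$ is sub-Gaussian with variance proxy $Ca^2\pi_I^2/M_I=Ca^2\pi_I/M$. Their sum has variance proxy $Ca^2/M$, which gives the result.
\end{proof}

\begin{lemma}\label{wit}
Let $e$ be bounded with $\int e=0$, let $f,\omega\in\mathcal W$, and let $a$ be a measurable function with values in $[1/C_*,C_*]$. Put $\phi=a\cdot(e-\int\omega e)$. Then
\[
\iint h_e(z,z')\{\phi(z)-\phi(z')\}f(z)f(z')\,dz\,dz'\ge\|e\|^2/C .
\]
\end{lemma}

\begin{proof}
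In the first case of \eqref{weight}, the integral equals
\[
2\Big\{\int fae^2-\int\omega e\int fae-\int fe\int f\phi\Big\}\ge2\Big\{\frac{\|e\|^2}{C_*^2}-3C_*^3\|e\|_1^2\Big\}\ge\frac{\|e\|^2}{C_*^2}.
\]

In the second case, $\|e\|_1\ge\|e\|/C$. Suppose that $\omega'\in\mathcal W$ and $y=\int\omega'e\ge0$. Then
\[
C_*\int(e-y)_+\ge\int\omega'(e-y)_+=\int\omega'(y-e)_+\ge\frac1{C_*}\int(-e)_+=\frac{\|e\|_1}{2C_*}.
\]
The uniform density lies in $\mathcal W$, so $\underline e\le0\le\overline e$. Letting $y$ tend to $\overline e$ gives $\int(e-\overline e)_+\ge\|e\|_1/(2C_*^2)$. By symmetry the same bound holds for $\int(\underline e-e)_+$.

Since $(\underline e-e)_+\le|e|\one\{e\le\underline e\}$, the Cauchy--Schwarz inequality shows that the set $\{e\le\underline e\}$ has measure at least $\|e\|_1^2/(4C_*^4\|e\|^2)\ge1/C$. Where $h_e(z,z')\ne0$, we have $\phi(z')\le0$ and $\phi(z)\ge\{e(z)-\overline e\}/C_*$. The integral is therefore at least
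\[
C_*^{-3}\,\|e\|\int(e-\overline e)_+\int\one\{e\le\underline e\}\ge\|e\|^2/C.\qedhere
\]
\end{proof}

\begin{lemma}\label{conc}
Let the $n_A$ be independent Poisson variables whose means $\nu_A$ sum to at most $CM$. Let the $X_{A,j}$ be independent of each other and of the $n_A$, and identically distributed for each $A$. Suppose that $|X_{A,j}|\le C$ and $\E X_{A,j}^2\le Cs^2$, where $s\le C$. Then $\Sigma=\sum_A\sum_{j\le\lfloor n_A/2\rfloor}X_{A,j}$ satisfies $|\Sigma-\E\Sigma|\le C'(s\sqrt{Mt}+t)$ with probability at least $1-2\exp(-t)$.
\end{lemma}

\begin{proof}
For $|y|$ below a small constant, $v_A=\log\E\exp(yX_{A,1})$ satisfies $|v_A-y\E X_{A,1}|\le Cy^2s^2$ and $|v_A|\le C|y|s\le1$. Let $n_A'$ be an independent copy of $n_A$, and put $k_A=\E\lfloor n_A/2\rfloor$. We have $|\lfloor n_A/2\rfloor-\lfloor n_A'/2\rfloor|\le|n_A-n_A'|$. Jensen's inequality and symmetry therefore give
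\[
\E\exp\{v_A(\lfloor n_A/2\rfloor-k_A)\}\le\E\cosh\{v_A(n_A-n_A')\}=\exp\{2\nu_A(\cosh v_A-1)\}\le\exp(2\nu_Av_A^2).
\]
Hence $\log\E\exp(y\Sigma)\le\sum_A(k_Av_A+2\nu_Av_A^2)\le y\E\Sigma+CMs^2y^2$. Chernoff's bound completes the proof.
\end{proof}

\begin{lemma}\label{pil}
In Regime II, the constant $\tau_0$ can be chosen so that the following holds. For $g^*\in\cG_n$ and $1\le t_0\le N$, with probability at least $1-4\exp(-t_0)$,
\[
\PP(\tilde\delta-\delta_0)^2\le C\Big\{\|g^*-g_0\|^2+\sqrt{\{Q(g^*)+t_0\}/M}\Big\}.
\]
\end{lemma}

\begin{proof}
We first show that calibration identifies $\delta_0$ without any loss of a factor $\kappa$. Fix $g\in\cG_n$, $\lambda\in\cM$ and a schedule with $V\in I$. By \eqref{der},
\[
\mu(\delta_\lambda,x_g)-\mu(\delta_0,x_0)=-a_1(z)(\delta_\lambda-\delta_0)-\varsigma\kappa\,a_2(z)(x_0-x_g),
\]
where $a_1\asymp1$ and $a_2\asymp1$. Multiply by $\omega_{g,I}/a_2$ and integrate over $z$. By \eqref{proj}, the last term integrates to $O(1/m)$. The difference $\delta_\lambda-\delta_0$ does not depend on $z$. Squaring, averaging over $U$ and using (C2), we obtain
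\begin{equation}\label{ident}
\PP(\delta_\lambda-\delta_0)^2\le C\,\PP\{\mu(\delta_\lambda,x_g)-\mu(\delta_0,x_0)\}^2+C/m^2 .
\end{equation}

Put $\beta_g=\sqrt{\{Q(g)+t_0\}/M}$, which lies between $M^{-1/2}$ and $\sqrt2$. Apply Lemma~\ref{cal} on fold~2 with $\Gamma_I(b)=\pi_I\{b-b_g(I)\}^2$ and $t=Q(g)+t_0$. By \eqref{sieve}, with probability at least $1-2\exp(-t_0)$,
\begin{equation}\label{calerr}
\PP(\tilde x_g-x_g)^2\le C\beta_g\qquad\text{for all }g\in\cG_n .
\end{equation}

Let $\mathcal R(g,\lambda)$ be the first term of \eqref{pilot} minus the same expression with $\mu(\delta_0,x_0)$ as the fitted probability. Given fold~2, its mean is
\[
\bar{\mathcal R}(g,\lambda)=\PP\big[\exp\{\psi(x_0)\}\{\mu(\delta_\lambda,\tilde x_g)-\mu(\delta_0,x_0)\}^2\big].
\]
Bernstein's inequality applies with $b=C/M$ and $v=C\bar{\mathcal R}/M$. Since $\log|\cM_{M^{-1/4}}|\le CM^{1/4}$, a union bound shows that, with probability at least $1-2\exp(-t_0)$,
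\[
|\mathcal R-\bar{\mathcal R}|\le\bar{\mathcal R}/2+C\beta_g\qquad\text{for all }(g,\lambda).
\]

On the intersection of these two events, \eqref{ident} and \eqref{calerr} give
\[
\mathcal R(g,\lambda)\ge\PP(\delta_\lambda-\delta_0)^2/C-C'\beta_g\qquad\text{for all }(g,\lambda).
\]
Let $\lambda^*$ be an element of the net within $M^{-1/4}$ of $\lambda_0$. By \eqref{proj} and \eqref{calerr},
\[
\mathcal R(g^*,\lambda^*)\le C(\|g^*-g_0\|^2+\beta_{g^*}).
\]
Take $\tau_0=C'$, and note that $\beta_g\le\sqrt{Q(g)/M}+\sqrt{t_0/M}$. Comparing the value of \eqref{pilot} at its minimizer with its value at $(g^*,\lambda^*)$ proves the lemma.
\end{proof}

\end{document}
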